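# A Cayley–Hamilton Theorem for First-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a strongly convex quadratic, the least number of gradient queries needed to reach the minimizer is the dimension of a Krylov subspace. We ask what replaces this subspace for other objectives, and answer for every real-analytic function that attains its minimum, without convexity or coercivity. Closing the objective under the product $\langle\nabla h,\nabla k\rangle$ defines a nonlinear Krylov subspace, whose generic dimension $\rho$ we call the grade. At almost every start, this subspace contains the displacement to the nearest global minimizer and is the range of an explicit controllability matrix. Moreover, a heavy-ball schedule tuned to the instance reaches a global minimizer exactly in at most $\rho$ steps. The bound is attained on quadratics. It never exceeds the known bound, the dimension of the reachable gradient span, and can be exponentially smaller. Momentum is necessary: gradient descent can fail to terminate on an open set of starts, and can need $\lfloor 4n/3\rfloor$ steps on a strongly convex objective in dimension $n$.

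**Index Terms**—Optimization algorithms, minimum-time control, controllability, Krylov subspace, heavy-ball method, symmetric product.

## I. Introduction

The finite termination of conjugate gradient [1] combines three facts about a strongly convex quadratic. The Krylov subspace of the initial gradient contains the displacement to the minimizer. Its generating sequence gains one dimension per term until it stops for good. And a short recurrence reaches the minimizer in as many steps as the subspace has dimensions. The first two facts are forms of the Cayley–Hamilton theorem.

Mudrik, Kaminer, and Khargonekar [2] read this step count as the value of a minimum-time control problem, which makes sense for any objective. Their value $V_0(z_0)$ is the least number of queries with which a gradient-span method, tuned to the instance, reaches a critical point from $z_0$. Beyond quadratics they replace the Krylov subspace by the span $\mathcal G(z_0)$ of all reachable gradients, and bound $V_0(z_0)$ by $\dim\mathcal G(z_0)$ whenever it is finite. Each of the three facts is weakened in this passage. Finiteness needs a hypothesis, such as coercivity or the absence of invariant slices. The reachability test is no longer one rank computation, and the authors point to the lack of a Cayley–Hamilton closure. Finally, the schedule may use every past gradient.

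We ask whether another extension of the Krylov subspace keeps all three facts. For real-analytic objectives one does, and it is in general smaller than $\mathcal G(z_0)$.

Earlier work on finite termination beyond quadratics treats particular models, such as nonlinear rescalings of a quadratic [3] and functions of one quadratic and one linear form [4]. Those methods can be run from oracle data. Ours, like the schedules of [2], are chosen with knowledge of the objective. For the same reason they do not conflict with lower bounds for heavy-ball methods whose coefficients are fixed in advance [5], [6].

Our tools come from geometric control. The symmetric product of vector fields was introduced by Crouch [7]. Lewis and Murray [8] used it to describe the velocities that a mechanical system can reach from rest, and Lewis [9] related it to geodesic invariance. On gradient fields it reduces to the Beltrami product of functions [10]. We also adapt Krener's argument of adding one flow at a time [11] and Coron's idea of linearizing along a trajectory that returns to its start [12]. A related cancellation, followed by rescaling, gives surjectivity for neural networks in [13]. The usual accessibility argument, applied to one state in a phase space of dimension $2n$, would cost up to $2n$ steps, and it would not say whether a minimizer is accessible. We locate the minimizer by analytic continuation along proximal points. We obtain the sharp count by growing the reachable set from all rest states at once and steering only the momentum.

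We prove four results.

1. At every regular point, the nonlinear Krylov subspace contains the displacement to each nearest global minimizer (Thm. 1).
2. The subspace is the range of a matrix computed along one heavy-ball run. The first $j$ columns generically have rank $\min(j,\rho)$ (Thm. 2).
3. From almost every start, a heavy-ball schedule reaches a global minimizer in at most $\rho$ steps (Thm. 3). This settles the feasibility question of [2] almost everywhere for all analytic objectives. There are strongly convex polynomials with $\rho\le 2\log_2 n+1$ and $\dim\mathcal G(z_0)=n$ (Example 3).
4. Without momentum, both feasibility and the count fail (Thm. 4).

Section II gives the definitions. Section III proves the two Cayley–Hamilton statements, and Sec. IV constructs the schedule. Section V compares the grade with the reachable span, Sec. VI treats gradient descent, and Sec. VII concludes. The two longer proofs are in the appendices.

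## II. Problem Formulation

Throughout, $f:\mathbb R^n\to\mathbb R$ is real-analytic and nonconstant, and it attains its minimum $f^\star$ on a nonempty set $Z^\star$. A property holds *generically* if it holds outside the zero set of a nonzero analytic function. Such a zero set is closed and has measure zero. In particular, an analytic matrix function generically has its maximal rank.

### A. Method classes and values

Write $g_k=\nabla f(z_k)$. A span method chooses $z_{k+1}\in z_0+\operatorname{span}\{g_0,\dots,g_k\}$. As in [2], $V_0(z_0)$ is the least $K$ for which some span method has $g_K=0$. It is an upper bound on the value for every positive gradient tolerance.

The reachable span $\mathcal G(z_0)$ is the span of the gradients at all points that span methods can reach. Finitely many trajectories can be concatenated into one, so every point of $z_0+\mathcal G(z_0)$ is reachable. Hence
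$$\nabla f\big(z_0+\mathcal G(z_0)\big)\subseteq\mathcal G(z_0).\tag{1}$$

The heavy-ball class [14] consists of the span methods
$$z_{k+1}=z_k-\alpha_kg_k+\beta_k(z_k-z_{k-1}),\qquad z_{-1}=z_0,\tag{2}$$
with arbitrary real $\alpha_k,\beta_k$. Let $V_{\rm hb}(z_0)$ be the least $K$ for which (2) can achieve $z_K\in Z^\star$, and define $V_{\rm gd}(z_0)$ in the same way with all $\beta_k=0$. A value is infinite if no such $K$ exists. Then $V_0\le V_{\rm hb}\le V_{\rm gd}$.

### B. Kicks and drifts

On states $(z,p)\in\mathbb R^n\times\mathbb R^n$, consider the *kick* and the *drift*
$$(z,p)\mapsto(z,\ p-a\nabla f(z)),\qquad (z,p)\mapsto(z+tp,\ p).$$
They are the flows of the vector fields $Y=(0,-\nabla f)$ and $X=(p,0)$, whose Hamiltonians are $f(z)$ and $\frac12\|p\|^2$. For $\theta\in\mathbb R^j$, let $\Phi_\theta$ be the composition of $j$ alternating flows with durations $\theta_1,\dots,\theta_j$, beginning with a kick. A state $(z,0)$ is *at rest*.

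Starting at rest, durations $a_0,t_0,\dots,a_{K-1},t_{K-1}$ produce
$$p_{k+1}=p_k-a_kg_k,\qquad z_{k+1}=z_k+t_kp_{k+1},\qquad p_0=0.\tag{3}$$
If all $t_k$ are nonzero, this is (2) with $\alpha_k=t_ka_k$ and, for $k\ge1$, $\beta_k=t_k/t_{k-1}$. A drift of zero duration can be deleted and its neighboring kicks merged. Thus $z_K$ in (3) is always reached by a heavy-ball schedule of at most $K$ steps.

### C. The nonlinear Krylov subspace

For analytic functions $h,k$, put $h*k=\langle\nabla h,\nabla k\rangle$, so that
$$\nabla(h*k)=\nabla^2h\,\nabla k+\nabla^2k\,\nabla h.\tag{4}$$

**Definition 1 (Krylov subspace and grade).** Let $\mathcal A$ be the smallest real vector space of functions that contains $f$ and is closed under $*$. The *nonlinear Krylov subspace* at $z$ and the *grade* of $f$ are
$$\mathcal K(z)=\{\nabla h(z):h\in\mathcal A\},\qquad \rho=\max_z\dim\mathcal K(z).$$
A point is *regular* if $\dim\mathcal K(z)=\rho$.

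The set $\Omega$ of regular points is open, and regularity holds generically. Moreover,
$$\mathcal K(z_0)\subseteq\mathcal G(z_0).\tag{5}$$
Indeed, suppose $\nabla h$ and $\nabla k$ take values in $\mathcal G(z_0)$ on the slice $z_0+\mathcal G(z_0)$. Then so do their derivatives along the slice, and hence so does (4). By (1) this property holds for $f$, so it holds on all of $\mathcal A$.

**Example 1 (Quadratics).** Let $f=\frac12w^\top Qw$, with $w=z-z^\star$ and $Q\succ0$. Then $\mathcal A$ is spanned by the forms $w^\top Q^iw$, $i\ge1$, and
$$\mathcal K(z)=\operatorname{span}\{Qw,Q^2w,\dots\}.$$
The grade is the number of distinct eigenvalues $\lambda_i$ of $Q$. At a regular start $V_0=\rho$ by [2, Thm. 1]. The step sizes $1/\lambda_i$ attain this count, so $V_0=V_{\rm hb}=V_{\rm gd}=\rho$.

## III. The Cayley–Hamilton Theorem Beyond the Quadratic

### A. The subspace contains the nearest minimizer

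Let $E=\{(z,p):z\in\Omega,\ p\in\mathcal K(z)\}$. Locally its fibers have a basis $\nabla h_1,\dots,\nabla h_\rho$ with $h_i\in\mathcal A$. Hence $E$ is an analytic submanifold of dimension $n+\rho$, with tangent space $\mathbb R^n\times\mathcal K(z)$ at $(z,0)$. The first assertion below is the Euclidean case of geodesic invariance [9]. The second allows a trajectory to start at, or pass through, points that are not regular.

**Lemma 1 (Confinement of the momentum).** The fields $X$ and $Y$ are tangent to $E$. If $(z',p)=\Phi_\theta(z,0)$ for any $z$ and $\theta$, and $z'\in\Omega$, then $p\in\mathcal K(z')$.

*Proof.* The field $Y$ is tangent because $\nabla f(z)\in\mathcal K(z)$. Let $(z,p)\in E$, with $p=\nabla h(z)$ and $h\in\mathcal A$. For small $s$ the curve
$$s\mapsto\Big(z+sp,\ \nabla\big(h-\tfrac s2\,h*h\big)(z+sp)\Big)$$
lies in $E$. By (4) its velocity at $s=0$ is $(p,0)$, so $X$ is tangent as well.

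Now fix the length of $\theta$ and any $h_1,\dots,h_\rho\in\mathcal A$. The exterior product
$$p\wedge\nabla h_1(z')\wedge\dots\wedge\nabla h_\rho(z')$$
is analytic in $(z,\theta)$. By tangency it vanishes when $z$ is near a fixed regular point and $\theta$ is small. It therefore vanishes identically. For $z'\in\Omega$, choose the $h_i$ so that their gradients form a basis of $\mathcal K(z')$. ∎

**Theorem 1 (Nearest minimizers).** If $z\in\Omega$ and $y$ is a point of $Z^\star$ nearest to $z$, then $y-z\in\mathcal K(z)$.

*Proof.* For $t>0$, let $y_t$ minimize $f(\cdot)+\|\cdot-z\|^2/(2t)$. A minimizer exists because $f$ is bounded below, and it satisfies $z=y_t+t\nabla f(y_t)$. Thus one kick and one drift take the rest state $(y_t,0)$ to $(z,\nabla f(y_t))$. Lemma 1 gives $y_t-z\in\mathcal K(z)$.

Comparison with $y$ gives
$$f(y_t)+\frac{\|y_t-z\|^2}{2t}\le f^\star+\frac{\|y-z\|^2}{2t}.$$
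Hence $\|y_t-z\|\le\|y-z\|$, and $f(y_t)\to f^\star$ as $t\to\infty$. Every limit point of $y_t$ is therefore a nearest point of $Z^\star$. This proves the claim when $y$ is the only nearest point.

In general, for small $s>0$ the point $z_s=z+s(y-z)$ is regular and has $y$ as its only nearest point. So $y-z_s\in\mathcal K(z_s)$. Let $s\to0$ and use the continuity of $\mathcal K$ on $\Omega$. ∎

On a quadratic, Thm. 1 says that $w$ is a linear combination of $Qw,Q^2w,\dots$, which is the usual consequence of the Cayley–Hamilton theorem.

### B. A controllability matrix

Definition 1 involves all iterated products of $f$. We now replace them by a single sequence. Fix the durations $\theta$, run (3) from $z_0=z$, and list the potential and kinetic energies as functions of the start:
$$e_1=f(z_0),\quad e_2=\tfrac12\|p_1\|^2,\quad e_3=f(z_1),\quad e_4=\tfrac12\|p_2\|^2,\quad\dots$$

**Definition 2 (Controllability matrix).** For $\theta\in\mathbb R^j$, let
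$$\mathcal C_j(z,\theta)=\big[\nabla e_1(z),\ \dots,\ \nabla e_j(z)\big].$$

In Example 1 the $i$th column is a polynomial in $Q$ of degree at most $i$, with no constant term, applied to $w$. The degree is exactly $i$ when the durations are nonzero. So $\mathcal C_j$ is then the Kalman matrix $[Qw,\dots,Q^jw]$ times an invertible triangular matrix.

**Lemma 2 (Sensitivity to the durations).** At $x=(z,0)$, the vector
$$\xi_i=D\Phi_\theta(x)^{-1}\,\partial_{\theta_i}\Phi_\theta(x)\tag{6}$$
has momentum component $-\nabla e_i(z)$.

*Proof.* Let $\Phi^{i-1}$ be the composition of the first $i-1$ flows. Let $X_i=(\nabla_pH_i,-\nabla_zH_i)$ be the field of the $i$th flow, with Hamiltonian $H_i$. A flow preserves its own field, so the chain rule gives
$$\xi_i=D\Phi^{i-1}(x)^{-1}X_i\big(\Phi^{i-1}(x)\big).$$
Since $\Phi^{i-1}$ is symplectic, this is the Hamiltonian field of $H_i\circ\Phi^{i-1}$ at $x$. Finally, $H_i(\Phi^{i-1}(z,0))=e_i(z)$. ∎

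**Theorem 2 (Rank test).** Let $j\ge1$.

(a) For all $z\in\Omega$ and all $\theta$, the columns of $\mathcal C_j(z,\theta)$ lie in $\mathcal K(z)$.

(b) For generic $(z,\theta)$, $\operatorname{rank}\mathcal C_j(z,\theta)=\min(j,\rho)$.

Appendix A contains the proof. As with a Kalman matrix, the rank grows by one with each column until it stops permanently. In particular, $\rho=\operatorname{rank}\mathcal C_n(z,\theta)$ with probability one when $(z,\theta)$ is drawn from a density. This matrix is obtained by differentiating one run with respect to its start, and it requires no knowledge of $Z^\star$.

## IV. Termination at the Grade

The schedule follows $\rho$ flows outward and then retraces them. Exact retracing returns to rest. A small mismatch leaves a small momentum, whose direction can be prescribed, and a long final drift converts that momentum into the required displacement. Only kicks cost a query, so the round trip costs $\rho$ queries.

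**Lemma 3 (Aiming).** Let $z_0\in\Omega$, and suppose that $\mathcal C_\rho(z_0,\theta)$ has rank $\rho$ for some $\theta$. Let $v$ be a continuous vector field near $z_0$ with $v(z)\in\mathcal K(z)$, and let $\delta>0$. Then some heavy-ball schedule of at most $\rho$ steps ends at a point $z+v(z)$, where $z$ and all query points lie within $\delta$ of $z_0$.

*Proof.* By analyticity the rank is $\rho$ for generic $\theta$. Choose such a $\theta$ so small that all positions visited in forming $\Phi_\theta(z_0,0)$ lie within $\delta/2$ of $z_0$. For $\eta\in\mathbb R^\rho$, put
$$\big(z(\eta),p(\eta)\big)=\Phi_\theta^{-1}\,\Phi_{\theta+\eta}(z_0,0).\tag{7}$$
The inverse consists of the same flows in reverse order with negated durations. The two middle flows in (7) merge, so (7) is an alternating sequence with durations
$$\theta_1+\eta_1,\ \dots,\ \theta_{\rho-1}+\eta_{\rho-1},\ \ \eta_\rho,\ \ -\theta_{\rho-1},\ \dots,\ -\theta_1.\tag{8}$$
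It begins and ends with a kick, and has $\rho$ kicks and $\rho-1$ drifts.

At $\eta=0$ the state (7) is $(z_0,0)$. Its derivative in $\eta_i$ there is (6), so $Dp(0)=-\mathcal C_\rho(z_0,\theta)$. Let $\Pi$ be the orthogonal projection onto $\mathcal K(z_0)$. By Thm. 2(a) and the rank hypothesis, $\Pi p:\mathbb R^\rho\to\mathcal K(z_0)$ is a local diffeomorphism at $0$.

Choose a closed ball $B$ about $0$, inside the domain of this local diffeomorphism, so small that the following hold for all $\eta\in B$:

- the positions visited by (8) lie within $\delta$ of $z_0$;
- $z(\eta)$ is regular and lies in the domain of $v$;
- $\Pi$ is injective on $\mathcal K(z(\eta))$.

For small $s>0$, the continuous map
$$\eta\mapsto(\Pi p)^{-1}\big(s\,\Pi v(z(\eta))\big)$$
sends $B$ into itself. By Brouwer's theorem it has a fixed point $\eta$. Both $p(\eta)$ and $s\,v(z(\eta))$ lie in $\mathcal K(z(\eta))$, the former by Lemma 1. They have the same image under $\Pi$, so
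$$p(\eta)=s\,v(z(\eta)).\tag{9}$$
Append a drift of duration $1/s$. The result has the form (3) with $K=\rho$, and it ends at $z(\eta)+v(z(\eta))$. ∎

For $\rho=2$, for instance, (8) leaves the momentum
$$p(\eta)=-\eta_1g_0-\eta_2\theta_1^2\,\nabla^2f(z_0)g_0+O(\|\eta\|^2).$$

**Theorem 3 (Termination at the grade).** Let $f$ be any nonconstant real-analytic function on $\mathbb R^n$ that attains its minimum. There is an open set $U$, whose complement has measure zero, such that every $z_0\in U$ satisfies
$$V_0(z_0)\le V_{\rm hb}(z_0)\le\rho\le\dim\mathcal G(z_0).\tag{10}$$
For each $\delta>0$, a schedule of at most $\rho$ steps can be chosen that makes all its queries within $\delta$ of $z_0$ and ends at a global minimizer within $\operatorname{dist}(z_0,Z^\star)+2\delta$ of $z_0$. If $\rho=n$, every point of $\mathbb R^n$ can be reached from $z_0$ in at most $n$ heavy-ball steps.

*Proof.* We first need a continuous choice of nearest minimizer. We use two standard properties of the o-minimal structure of globally subanalytic sets [15]. A definable family of nonempty sets has a definable selection. A definable map on an open set is continuous on an open subset whose complement has measure zero.

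For $z$ in a fixed ball, all nearest points of $Z^\star=\{f=f^\star\}$ lie in a fixed larger ball, so they form a definable family. Exhausting $\mathbb R^n$ by balls, we obtain an open set $U_1$ of full measure, near each point of which there is a continuous selection $y(z)$ of nearest minimizers.

Let $U_2$ be the set of $z\in\Omega$ for which $\mathcal C_\rho(z,\theta)$ has rank $\rho$ for some $\theta$. It is open, and it has full measure by Thm. 2(b). Put $U=U_1\cap U_2$.

For $z_0\in U$, Thm. 1 allows us to apply Lemma 3 with $v(z)=y(z)-z$. The schedule ends at $y(z)\in Z^\star$, where $\|z-z_0\|\le\delta$. The distance bound follows from the triangle inequality, and the last inequality of (10) follows from (5). If $\rho=n$, then $\mathcal K(z)=\mathbb R^n$ on $\Omega$, and Lemma 3 applies to $v(z)=y-z$ for any fixed $y$. ∎

By Example 1, all the inequalities in (10) are equalities on strongly convex quadratics. Hence no smaller function of $\rho$ can replace it, even for the full span class.

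**Remark 1 (Both qualifications are needed).** Let $f(x,y)=e^x\chi(y)$. For $\chi(y)=(y^2-1)^2$, the objective is analytic and attains its minimum. Span methods started on the axis $y=0$ stay there and never meet a critical point, so some starts must be excluded. Next let $\chi\ge0$ be a compactly supported $C^\infty$ function equal to $1$ on $[-1,1]$. Then $V_0=\infty$ on the whole strip $|y|<1$. Thus smoothness cannot replace analyticity.

**Remark 2 (Scope).** The schedule is a benchmark in the sense of [2]. Equation (9) involves the minimizer, and the coefficients can be negative or very large. On a particular instance the bound can be strict, as the curvature shortcuts of [2, Thm. 3] show for the span class.

## V. The Grade and the Reachable Span

The bound $\dim\mathcal G(z_0)$ improves on $n$ only when trajectories are confined to a proper affine subspace. The grade also detects constraints on the momentum that rotate from point to point.

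**Corollary 1 (Symmetry and quadratic measurements).** The following bounds hold for $\rho$, and hence for $V_{\rm hb}$ at almost every start.

(a) If $f$ is invariant under a compact group of orthogonal maps whose largest orbits have dimension $s$, then $\rho\le n-s$.

(b) Let $f(z)=F(z^\top A_1z,\dots,z^\top A_mz)$, with $F$ analytic and the $A_i$ symmetric. Then $\rho\le\dim\mathcal J$, where $\mathcal J$ is the smallest space of matrices that contains the $A_i$ and is closed under the Jordan product $AB+BA$.

*Proof.* (a) Invariant functions are closed under $*$, and their gradients are normal to the orbits. The orbit dimension is generically $s$, so it equals $s$ at some regular point.

(b) We have $(z^\top Az)*(z^\top Bz)=2z^\top(AB+BA)z$. By the chain rule, the analytic functions of the quadratic forms from $\mathcal J$ are closed under $*$. Their gradients at $z$ lie in $\mathcal Jz$. ∎

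For example, (b) gives $\rho\le k(k+1)/2$ for a factorized objective $F(WW^\top)$ with $W\in\mathbb R^{k\times N}$, whatever the width $N$.

The next two examples use one observation. Let $f$ be a polynomial with $Z^\star=\{0\}$, and let $z_0$ be regular. Theorem 1 and (5) give $z_0\in\mathcal G(z_0)$. By (1), $\nabla f$ then maps $\mathcal G(z_0)$ into itself. Scaling the argument shows that each homogeneous part of $\nabla f$ does too.

**Example 2 (A quadratic gap).** For a symmetric $k\times k$ matrix $M$ and $v\in\mathbb R^k$, let
$$f(M,v)=\|M-vv^\top\|_F^2+\operatorname{tr}M^4,\qquad n=k(k+3)/2.$$
This function is invariant under $(M,v)\mapsto(RMR^\top,Rv)$ for orthogonal $R$. The largest orbits have dimension $k(k-1)/2$, so $\rho\le2k$.

The linear part of $\nabla f$ is $(2M,0)$. Hence $\mathcal G(z_0)$ splits as $S_1\oplus S_2$, with $M_0\in S_1$ and $v_0\in S_2$. The quadratic part is $(-2vv^\top,-4Mv)$, so $M_0v\in S_2$ and $vv^\top\in S_1$ for every $v\in S_2$. Generically $v_0$ is cyclic for $M_0$. Then $S_2=\mathbb R^k$, the space $S_1$ contains all symmetric matrices, and $\dim\mathcal G(z_0)=n$.

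**Example 3 (An exponential gap).** Let $m$ be even. Take symmetric $n\times n$ matrices $P_1,\dots,P_m$ satisfying
$$P_iP_j+P_jP_i=2\delta_{ij}I,$$
with no common invariant subspace other than $0$ and $\mathbb R^n$. Such matrices are obtained by restricting $\sigma_z^{\otimes(i-1)}\otimes\sigma_x\otimes I_2^{\otimes(m-i)}$ to a minimal nonzero invariant subspace, where $\sigma_x,\sigma_z$ are the real Pauli matrices. Every nonempty product of distinct $P_i$ anticommutes with some $P_j$, and so has trace zero. The $2^m$ ordered products are therefore pairwise orthogonal, which gives $n^2\ge2^m$.

Consider the strongly convex polynomial
$$f(z)=\sum_{i=1}^m\big(z^\top(2I+P_i)z\big)^i.$$
The homogeneous parts of $\nabla f$ at $z\ne0$ are positive multiples of $(2I+P_i)z$. At a regular start, $\mathcal G(z_0)$ is thus invariant under every $P_i$, so it equals $\mathbb R^n$. On the other hand, $\operatorname{span}\{I,P_1,\dots,P_m\}$ is closed under the Jordan product. At almost every start,
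$$V_0(z_0)\le V_{\rm hb}(z_0)\le m+1\le2\log_2n+1,\qquad \dim\mathcal G(z_0)=n.$$

The algebra behind Cor. 1(b) and Example 3 is known from the theory of singular Riemannian foliations [16], [17]. Theorem 3 turns it into a query bound.

## VI. Momentum Is Necessary

On quadratics, gradient descent attains the grade (Example 1). One might therefore expect Thm. 3 to hold with $\beta_k=0$. It does not.

**Theorem 4 (Failure without momentum).**

(a) There is a real-analytic function on $\mathbb R^2$ that attains its minimum, and a nonempty open set of starts from which no gradient descent schedule reaches a critical point.

(b) For every $n\ge3$ and $\kappa>1$, there is a strongly convex real-analytic function on $\mathbb R^n$, with condition number at most $\kappa$, such that $V_{\rm gd}\ge\lfloor4n/3\rfloor$ on a nonempty open set.

Both parts allow step sizes of either sign and any magnitude. The proof is in Appendix B. By Thm. 3, almost every start in these open sets has $V_{\rm hb}\le2$ in case (a) and $V_{\rm hb}\le n$ in case (b).

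## VII. Conclusion

The three facts behind quadratic termination extend to all real-analytic objectives that attain their minimum, at almost every start. The nonlinear Krylov subspace contains the displacement to the nearest global minimizer, one rank computation gives its dimension, and a recurrence with one momentum term reaches a global minimizer in that many steps.

Two questions remain open. The first is whether $V_{\rm hb}(z_0)\le\dim\mathcal K(z_0)$ holds at every start when $f$ is also convex. The second is whether $V_{\rm gd}$ is bounded in terms of the dimension alone on strongly convex analytic objectives.

## Appendix A: Proof of Theorem 2

(a) Fix $z\in\Omega$. By Lemma 1, for small $\theta$ the map $\Phi_\theta$ restricts to a local diffeomorphism of $E$ near $(z,0)$. Hence the vector (6) lies in the tangent space $\mathbb R^n\times\mathcal K(z)$, and Lemma 2 gives $\nabla e_i(z)\in\mathcal K(z)$. Analyticity in $\theta$ extends this to all $\theta$.

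(b) Let $\Psi_j(z,\theta)=\Phi_\theta(z,0)$ for $\theta\in\mathbb R^j$, with the start treated as a variable. Let $r_j$ be the maximal rank of $D\Psi_j$. By (6),
$$D\Psi_j=D\Phi_\theta\cdot\left[\begin{pmatrix}I\\0\end{pmatrix},\ \xi_1,\ \dots,\ \xi_j\right].$$
Lemma 2 therefore gives
$$\operatorname{rank}D\Psi_j=n+\operatorname{rank}\mathcal C_j.$$
It suffices to show that $r_j=n+\min(j,\rho)$.

We have $r_1=n+1$ because $f$ is nonconstant, and $r_j\le r_{j+1}\le r_j+1$ because $\mathcal C_{j+1}$ adds one column to $\mathcal C_j$. Part (a) and the density of $\Omega$ give $r_j\le n+\rho$. It remains to prove that $r_{j+1}=r_j$ forces $r_j\ge n+\rho$.

Suppose $r_{j+1}=r_j$, and let $O$ be the open dense set on which $D\Psi_j$ has rank $r_j$. At each point of $O$, the range of $D\Psi_j$ contains the field of the $j$th flow, which is $\partial_{\theta_j}\Psi_j$. It also contains the field of the next flow, since otherwise $D\Psi_{j+1}$ would have rank $r_j+1$ at $\theta_{j+1}=0$. These two fields are $X$ and $Y$.

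Choose $(z,\theta)\in O$ close to a point $(\bar z,0)$ with $\bar z\in\Omega$. Then the position $z'$ of $\Psi_j(z,\theta)$ is regular, and $\partial z'/\partial z$ is invertible. By the constant rank theorem, $\Psi_j$ maps a neighborhood of $(z,\theta)$ onto a submanifold $N$ of dimension $r_j$. Both $X$ and $Y$ are tangent to $N$ at all its points. So is every field in the Lie algebra they generate.

Write $Y_h=(0,\nabla h)$, so that $Y=-Y_f$. Direct computation and (4) give
$$[X,Y_k]=(-\nabla k,\ \nabla^2k\,p),\qquad [Y_h,[X,Y_k]]=Y_{h*k}.$$
The Lie algebra thus contains $Y_h$ for every $h\in\mathcal A$. The tangent space of $N$ at $\Psi_j(z,\theta)$ consequently contains $\{0\}\times\mathcal K(z')$, which has dimension $\rho$. It also projects onto the position space $\mathbb R^n$, because $\partial z'/\partial z$ is invertible. Hence $r_j\ge n+\rho$. ∎

## Appendix B: Proof of Theorem 4

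### A. Part (a)

Put $\sigma=y-x^2$ and $f_0=\exp(xe^{2y})$. Then $\nabla f_0=c\,(1,2x)$, where $c=e^{2y}f_0>0$. Choose a smooth function $\psi_0$ with compact support in $\{\sigma>0\}$ such that $f_0-\sigma^2\psi_0\le-3$ at some point.

We use Whitney's approximation theorem [18]: for every positive continuous function $\tau$ on $\mathbb R^2$, there is an analytic $\psi$ with $|\psi-\psi_0|+\|\nabla\psi-\nabla\psi_0\|<\tau$ everywhere. Since $\nabla(\sigma^2\psi)=\sigma(2\psi\nabla\sigma+\sigma\nabla\psi)$, we can choose $\tau$ so that $|\sigma^2(\psi-\psi_0)|\le1$ everywhere and
$$\|\nabla(\sigma^2\psi)\|\le\frac{c\,\min(1,|\sigma|)}{4(1+|x|)}\qquad\text{on }\{\sigma<0\}.\tag{11}$$

Let $f=f_0-\sigma^2\psi$. It is at least $-1$ outside a compact set and at most $-2$ somewhere, so it attains its minimum. On $\{\sigma<0\}$, (11) gives
$$f_x\ge\tfrac34c>0,\qquad |f_y-2xf_x|\le\tfrac12c\sqrt{|\sigma|}\le f_x\sqrt{|\sigma|}.$$
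A gradient step of any size $\alpha$ from this region changes $\sigma$ to
$$\sigma-\alpha(f_y-2xf_x)-\alpha^2f_x^2\ \le\ \sigma+\frac{(f_y-2xf_x)^2}{4f_x^2}\ \le\ \tfrac34\sigma<0.$$
Gradient descent therefore never leaves $\{\sigma<0\}$, which contains no critical point.

### B. Part (b)

We construct a three-dimensional block that needs four steps, and then combine blocks that cannot share steps.

*Step 1: a function on the sphere.* For a function $r$ on $S^2$, let $C(x)=S^2\cap\operatorname{span}\{x,\nabla r(x)\}$, where $\nabla r$ is the spherical gradient. Let $\bar x=(1,0,0)$. We construct a smooth even $r$ such that
$$C(x)\text{ contains no critical point of }r\text{ for any }x\in C(\bar x).\tag{12}$$

Start with $q(x)=x_2(x_1+x_3)$. On the equator $x_3=0$,
$$b(x):=x\times\nabla q(x)=(x_2^2,\ -x_1x_2,\ x_1^2-x_2^2).$$
Thus $\langle b(x),(2,0,1)\rangle=1$ on the equator, and $b(\bar x)=(0,0,1)$. It follows that
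$$D=\{y\in S^2:\langle y,b(x)\rangle>0\text{ for all }x\text{ on the equator}\}$$
is a nonempty open subset of the upper hemisphere.

The critical points of $q$ on $S^2$ are the unit multiples of $(1,0,-1)$ and $(1,\pm\sqrt2,1)$. Three of them lie in the open upper hemisphere. Choose a compactly supported diffeomorphism of that hemisphere which takes three points of $D$ to these three points. Extend it to an odd diffeomorphism $\varphi$ of $S^2$, and set $r=q\circ\varphi$.

All critical points of $r$ lie in $D\cup(-D)$. Since $r=q$ near the equator, $C(\bar x)$ is the equator, and for $x$ on the equator $C(x)=S^2\cap b(x)^\perp$. This circle misses $D\cup(-D)$, which proves (12).

*Step 2: the objective.* Approximate $r$ in $C^1(S^2)$ by even polynomials $r_\nu$. After multiplying their terms by powers of $\|u\|^2$, we may take $r_\nu$ homogeneous of degree $2d_\nu\ge2$. Put
$$h_\nu(u)=\epsilon_\nu\,\frac{r_\nu(u)}{(1+\|u\|^2)^{d_\nu}},\qquad u\in\mathbb R^3,$$
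with $\epsilon_\nu>0$ so small that $\|\nabla^2h_\nu\|\le1/\nu$ everywhere. Then $\|\nabla h_\nu(u)\|\le\|u\|/\nu$. For $u\ne0$, the component of $\nabla h_\nu(u)$ orthogonal to $u$ is a positive multiple of the spherical gradient of $r_\nu$ at $u/\|u\|$.

Split $z$ into $m=\lfloor n/3\rfloor$ blocks $u_i\in\mathbb R^3$ and $n-3m$ scalars $w_l$. Assign them pairwise distinct weights in $[1,\sqrt\kappa]$, and let
$$f_\nu(z)=\sum_i\lambda_i\big(\tfrac12\|u_i\|^2+h_\nu(u_i)\big)+\sum_l\tfrac12\mu_lw_l^2.$$
For large $\nu$ this function is strongly convex, has minimizer $0$, and has condition number at most $\kappa$. Let $\bar z$ have every block equal to $\bar x$ and every scalar equal to $1$. We show that, for all large $\nu$, every start within $1/\nu$ of $\bar z$ needs at least $n+m=\lfloor4n/3\rfloor$ steps.

*Step 3: counting steps.* Call a step size $\alpha$ *resonant* for a weight $\lambda$ if $|1-\alpha\lambda|<\gamma$. Fix $\gamma\in(0,1)$ so small that no step size is resonant for two weights. A block with weight $\lambda$ evolves by
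$$u^+=(1-\alpha\lambda)u-\alpha\lambda\nabla h_\nu(u).$$
For $u\neq0$ and large $\nu$, this has three consequences.

1. A nonresonant step has $|\alpha\lambda|/|1-\alpha\lambda|\le1+1/\gamma$. It leaves the block nonzero and turns the line $\mathbb Ru$ by an angle $O(1/\nu)$.
2. Every step keeps $u^+$ in the span of $u$ and the spherical gradient of $r_\nu$ at $u/\|u\|$.
3. If $u^+=0$, the step is resonant and $u/\|u\|$ is a critical point of $r_\nu$ on $S^2$.

Suppose that, for infinitely many $\nu$, some start within $1/\nu$ of $\bar z$ reaches $0$ in fewer than $n+m=4m+(n-3m)$ steps. Each scalar needs a resonant step of its own, so some block receives at most three resonant steps. Follow that block until it first vanishes. By the third consequence, its direction reaches a critical point of $r_\nu$ after at most two resonant steps. By the first, all nonresonant steps together turn its line by $O(1/\nu)$.

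Pass to a subsequence along which the number of these resonant steps is constant and the directions before and after them converge. Up to sign, the limiting direction before the first is $\bar x$. Since $\nabla r(\bar x)\ne0$ and $r_\nu\to r$ in $C^1$, the planes in the second consequence converge. The limiting direction after that step is therefore some $x\in C(\bar x)$. By (12), $\nabla r(x)\ne0$, so the same argument places the limiting direction after the second resonant step in $C(x)$. Signs do not matter, because $r$ is even. If there are fewer than two resonant steps, the conclusion still holds, because $x\in C(x)$.

The final limiting direction is thus a critical point of $r$ lying in $C(x)$ for some $x\in C(\bar x)$. This contradicts (12). ∎
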